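\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Int}{\mathrm{Int}}

\begin{document}

\title{Optimal Rates of Calibration and Internal Regret\\ With and Without Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the optimal rate of calibration with $J$ outcomes is $n^{-\Theta(1/J)}$. The classical algorithms achieve $n^{-1/(J+1)}$, and for every fixed $J\geq 20$ no algorithm does better than $n^{-16/(J-19)}$.

We use this bound to compare internal and external regret under partial monitoring. When Nature plays in a compact convex set, with flags of dimension $d$ and Lipschitz worst-case payoffs, the optimal rate of internal regret is $n^{-\Theta(1/d)}$. The lower bound holds in games whose external regret is $O(n^{-1/2})$. When this set is a polytope, in particular in every finite game, the two regrets have the same minimax rate game by game, up to logarithmic factors and an additive term $n^{-1/2}$.

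\bigskip

\textsl{Key Words:} Repeated games, Calibration, Internal regret, Partial monitoring, Lower bounds, Vorono\"i diagrams
\end{abstract}

Foster \& Vohra \cite{FV} showed that a predictor who randomizes can be calibrated against every sequence of outcomes. With $J$ outcomes, forecasting on a grid gives an average error of order $n^{-1/(J+1)}$ after $n$ stages, see Mannor \& Stoltz \cite{MS}. Abernethy \& Mannor \cite{AM} asked whether calibration can be efficient with more than two outcomes. For two outcomes, Qiao \& Valiant \cite{QV} and Dagan et al.\ \cite{Dagan} proved that the optimal exponent lies strictly between $1/3$ and $1/2$.

High dimensions have been studied by Peng \cite{Peng}, by Fishelson, Golowich, Mohri \& Schneider \cite{FGMS}, and recently in \cite{FM,Sharp}. As far as we know, the lower bounds in this line of work require the dimension to grow with the accuracy. They leave open the possibility of a rate $C_Jn^{-c}$, with $c$ independent of $J$.

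\medskip

The same question arises under partial monitoring, where the decision maker only receives random signals. Rustichini \cite{Rust} defined external regret in this framework, and Lehrer \& Solan \cite{LS} defined internal regret. The first algorithms for the latter rely on fine grids, and their exponent deteriorates with the dimension. Perchet \cite{Perchet} replaced the grid by a Laguerre diagram adapted to the game. He obtained the rate $n^{-1/3}$ for both regrets, provided that Nature's feasible set is a polytope.

Two questions remain. The first is whether the polytope is needed. The second is whether the two regrets have the same rate in each game, and not only in the worst one. With full monitoring this follows from Blum \& Mansour \cite{BM}, and for the usual benchmark of partial monitoring from Foster \& Rakhlin \cite{FR}. Rustichini's benchmark is more delicate: Lattimore \cite{Lattimore} found a finite game whose optimal external rate has exponent $3/7$.

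\bigskip

Our main result is Theorem \ref{thcal}: the optimal exponent of calibration is of order $1/J$. It implies Theorem \ref{thcompact}: without the polytope assumption, the exponent of internal regret is inversely proportional to the dimension of the flags. Theorem \ref{thpoly} goes in the other direction. In every polytopal game, a calibration-based algorithm bounds internal regret at the optimal external rate of that game, up to logarithms and a term $n^{-1/2}$.

Section 1 deals with calibration under full monitoring and Section 2 with regret under partial monitoring. Section 3 gives a consequence for the constants in finite games and lists open questions. Three technical proofs are postponed to the Appendix.

\section{Full monitoring}

\subsection{Model and definitions}

Let $\mathcal J$ be a set of $J$ outcomes and $\Delta(\mathcal J)$ the set of probability distributions over it. At stage $t\leq n$, a predictor chooses at random a forecast $p_t\in\Delta(\mathcal J)$. Nature simultaneously chooses $y_t\in\Delta(\mathcal J)$, which is then revealed. We call this the \textsl{mixed game}. In the \textsl{pure game}, which is the classical one, $y_t$ must be a Dirac mass. We write $\|\cdot\|$ for the Euclidean norm and $N_n(p)=\{t\leq n;\ p_t=p\}$.

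\begin{definition}
The calibration error at stage $n$ is
\[\mathcal C_n=\frac1n\sum_{p}\Big\|\sum_{t\in N_n(p)}(y_t-p)\Big\|_1 ,\]
where $p$ ranges over the forecasts that have been used.
\end{definition}

The forecasts are not restricted to a grid fixed in advance.

\begin{theorem}\label{thcal}
For every integer $k\geq1$ there exists $c_k>0$ such that, for every $n\geq 2^{k^2}$ and every strategy of the predictor:
\begin{itemize}
\item[i)] in the mixed game with $J\geq 2k+3$, Nature can force $\E[\mathcal C_n]\geq c_k\,n^{-4/k}$;
\item[ii)] in the pure game with $J\geq 2k+18$, Nature can force $\E[\mathcal C_n]\geq c_k\,n^{-8/k}$.
\end{itemize}
In both cases she draws her whole sequence in advance, from a law that does not depend on the predictor's strategy.
\end{theorem}

Taking $k=\lfloor (J-18)/2\rfloor$ gives the bound $n^{-16/(J-19)}$ of the abstract.

The difficulty is that a predictor can repair his errors. He can bias a forecast towards the outcomes that he expects later, then reuse it on a few well-chosen stages. We prevent this by letting Nature explore a tree and leave each subtree at a random time. Early stopping was used by Qiao \& Valiant \cite{QV}, and randomly explored trees appear in the swap regret lower bounds of \cite{DDFG,PR}. Here we need a tree of depth $k$, with arbitrarily large degree, that fits in dimension $O(k)$.

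\subsection{Nested Vorono\"i diagrams}

Fix an integer $M\geq2$ and define
\[m=M^k,\qquad r=\frac1{20kM},\qquad \gamma=\frac{r^{2k}}2 .\]
A \textsl{node} is a word $v=v_1\ldots v_j$ over $\{1,\ldots,m\}$, of depth $j\leq k$. The root is the empty word and the \textsl{leaves} are the nodes of depth $k$. The prefix of length $i$ of $v$ is denoted by $v|i$. A leaf is \textsl{below} $v$ if $v$ is one of its prefixes.

Let $g$ be a bijection from $\{1,\ldots,m\}$ to $\{0,\ldots,M-1\}^k$. A node $v$ of depth $j$ is given a site in $\mathbb R^k$ and an affine function:
\[z_v=\sum_{i\leq j}r^ig(v_i),\qquad a_v(z)=2\langle z_v,z\rangle-\|z_v\|^2=\|z\|^2-\|z-z_v\|^2 .\]
Summing a geometric series gives, for $0\leq i\leq j$,
\begin{equation}\label{tail}
\|z_v-z_{v|i}\|\leq \frac{r^i}{10\sqrt k}.
\end{equation}
The maximum of the functions $a_v$ of depth $j$ is the usual lifting of the Vorono\"i diagram of their sites. All depths share the same $k$ coordinates for the sites, and each depth receives one coordinate for its own lifting. For a leaf $w$ and $b\in\{0,1/2\}$, let
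\[y(w,b)=\Big(z_w,\ a_{w|1}(z_w),\ldots,a_{w|k}(z_w),\ b\Big)\in\mathbb R^{2k+1}.\]
The coordinates of $z_w$ are non-negative with sum at most $1/10$, and $0\leq a_{w|j}(z_w)\leq 1/(100k)$. After adding one last coordinate, $y(w,b)$ is therefore a probability distribution over a set $\mathcal J_0$ of $2k+2$ outcomes.

For $p\in\Delta(\mathcal J_0)$ with first coordinates $(z,q_1,\ldots,q_k,b)$, and for a node $v$ of depth $j\geq1$, define the \textsl{test}
\[\varphi_v(p)=q_j-a_v(z).\]
The test of the root is $0$. Every test is affine and $1$-Lipschitz for $\|\cdot\|_1$.

\begin{lemma}\label{lemtests}
Let $y=y(w,b)$.
\begin{itemize}
\item[i)] If $w$ is below $v$, then $\varphi_v(y)=0$. Otherwise $\varphi_v(y)\geq\gamma$.
\item[ii)] If $v$ is a child of $u$ and $w$ is not below $u$, then $\varphi_v(y)\leq3\varphi_u(y)$.
\end{itemize}
\end{lemma}
\textbf{Proof.} If $v$ has depth $j$, then
\[\varphi_v(y)=\|z_w-z_v\|^2-\|z_w-z_{w|j}\|^2 ,\]
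which vanishes when $w$ is below $v$. Otherwise, let $i\leq j$ be the first index such that $w_i\neq v_i$, and let $D=\|z_{w|i}-z_{v|i}\|\geq r^i$. By (\ref{tail}), $\|z_w-z_v\|$ lies between $0.8D$ and $1.2D$, while $\|z_w-z_{w|j}\|\leq0.1D$. Hence
\[0.63\,D^2\leq\varphi_v(y)\leq1.44\,D^2 .\]
This gives i). In ii), the value of $D$ is the same for $u$ and $v$. $\hfill\Box$

\medskip

The constant in ii) does not depend on $M$. We will therefore lose only a constant factor at each depth, and not a power of $M$.

\subsection{A random exploration of the tree}

For every node $u$ that is not a leaf, Nature draws $K_u$ uniformly in $\{1,\ldots,m\}$. For every leaf $w$, she draws $b_w$ uniformly in $\{0,1/2\}$. All these variables are independent. A leaf $w$ is \textsl{visited} if $w_j\leq K_{w|j-1}$ for every $j$.

Nature goes through the visited leaves in lexicographic order and plays each $y(w,b_w)$ once. The number $\nu$ of stages satisfies $\nu\leq m^k$ and $\E[\nu]=((m+1)/2)^k$. For a forecast $p\in\Delta(\mathcal J_0)$, let
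\[n_p=|N_\nu(p)|,\qquad e_p=\Big\|\sum_{t\in N_\nu(p)}(y_t-p)\Big\|_1,\qquad \mathcal E=\E\Big[\sum_pe_p\Big].\]

\begin{proposition}\label{proptree}
For every strategy of the predictor,
\[\mathcal E\geq \frac{6^{-k}\gamma}{240\,000\,m^2}\,\E[\nu].\]
\end{proposition}
\textbf{Proof.} We call the elements of $N_\nu(p)$ the $p$-stages, and we identify a stage with its leaf. For every node $v$,
\begin{equation}\label{test}
\Big|\sum_{t\in N_\nu(p)}\varphi_v(y_t)-n_p\varphi_v(p)\Big|\leq e_p .
\end{equation}

\textsl{Classification of forecasts.} Let $\theta_j=6^{j-k}\gamma/(1000m)$ for $0\leq j\leq k$. Given $p$, start from the root. From a node of depth $j-1$, move to its first child $v$ such that $\varphi_v(p)\leq\theta_j$, if there is one. If a leaf is reached, we call $p$ \textsl{precise}. Otherwise the descent stops at a node $u$ of some depth $j-1$, and
\[\varphi_u(p)\leq\theta_{j-1},\qquad \eta:=\min_{1\leq s\leq m}\varphi_{us}(p)>\theta_j=6\theta_{j-1}.\]
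We then say that $p$ is \textsl{biased at $u$} if $\eta\leq\gamma/2$, and \textsl{vague at $u$} if $\eta>\gamma/2$. This classification is deterministic. We bound separately the use of each kind of forecast.

\medskip

\textsl{Coupling.} A run of the game is determined by the variables $K_u$, $b_w$ and the random seed of the predictor. Fix $u$. We call \textsl{run $s$} the run obtained by replacing $K_u$ by $s$, and we write $X^s$ for the value of a variable $X$ in that run. The actual run is one of these $m$ runs, and
\begin{equation}\label{coupling}
\E\Big[\sum_{s=1}^mX^s\Big]=m\,\E[X].
\end{equation}
If $s\leq s'$, runs $s$ and $s'$ coincide up to the last stage below $us$. In run $s$, no stage is below $u(s+1),\ldots,um$. If no leaf below $u$ is visited, all the runs coincide and the estimates below remain valid.

\medskip

\textsl{Biased forecasts.} Let $p$ be biased at $u$, and let $v=us$ attain the minimum $\eta$. Write $\Sigma_p=\sum_{s'}e_p^{s'}$.

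Assume that $s\geq2$ and consider run $s-1$. No stage is below $v$, so every stage satisfies $\varphi_v(y_t)\geq\gamma\geq2\eta$. By (\ref{test}), the sum of $\varphi_v(y_t)$ over the $p$-stages is at most $2e_p^{s-1}$.

Now consider the same sum in run $s$. The stages below $v$ contribute $0$. Those below $u1,\ldots,u(s-1)$ are the same as in run $s-1$, so they contribute at most $2e_p^{s-1}$, with the convention $e_p^0=0$. By Lemma \ref{lemtests} and (\ref{test}), those that are not below $u$ contribute at most $3(\theta_{j-1}n_p^s+e_p^s)$. Applying (\ref{test}) to $v$ gives
\[\theta_jn_p^s-e_p^s\leq 2e_p^{s-1}+3\theta_{j-1}n_p^s+3e_p^s .\]
Since $3\theta_{j-1}=\theta_j/2$, we obtain $n_p^s\leq8\Sigma_p/\theta_j$.

In the actual run, the number of $p$-stages below $v$ is either zero or the same as in run $s$. It is thus at most $n_p^s$. By (\ref{test}), the number of other $p$-stages is at most $(\eta n_p+e_p)/\gamma\leq n_p/2+e_p/\gamma$. Therefore
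\[n_p\leq2n_p^s+2e_p/\gamma\leq18\,\Sigma_p/\theta_0.\]
We sum over the forecasts biased at $u$, apply (\ref{coupling}), and then sum over $u$:
\begin{equation}\label{biased}
\E\Big[\sum_{p\ \mathrm{biased}}n_p\Big]\leq\frac{18m}{\theta_0}\,\mathcal E .
\end{equation}

\textsl{Vague forecasts.} Let $p$ be vague at $u$. In any run, define
\[\Phi_p=\sum_{t\in N_\nu(p)}\varphi_u(y_t)\leq\theta_kn_p+e_p,\qquad \beta_p=\frac{9(e_p+\theta_kn_p)}\gamma .\]
At most $\Phi_p/\gamma\leq\beta_p$ of the $p$-stages are not below $u$.

For a child $us$, let $\psi_s(y)=1-\varphi_{us}(y)/\varphi_{us}(p)$. By (\ref{test}), the sum of $\psi_s(y_t)$ over all the $p$-stages is at most $2e_p/\gamma$ in absolute value. By Lemma \ref{lemtests}, its sum over those that are not below $u$ is at most $\Phi_p/\gamma+6\Phi_p/\gamma$ in absolute value. So, in every run,
\begin{equation}\label{inside}
\Big|\sum_{t\in N_\nu(p),\ t\ \mathrm{below}\ u}\psi_s(y_t)\Big|\leq\beta_p .
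\end{equation}
Below $us$, the function $\psi_s$ equals $1$. The sum in (\ref{inside}) in run $s$, minus the same sum in run $s-1$, is therefore the number of $p$-stages below $us$ in run $s$. This number is at most $\beta_p^s+\beta_p^{s-1}$, with $\beta_p^0=0$. In the actual run it is the same or zero.

Adding the stages that are not below $u$ gives $n_p\leq3\sum_s\beta_p^s$. By (\ref{coupling}),
\begin{equation}\label{vague}
\E\Big[\sum_{p\ \mathrm{vague}}n_p\Big]\leq\frac{27m}\gamma\big(\mathcal E+\theta_k\E[\nu]\big)=\frac{27m}\gamma\,\mathcal E+0.027\,\E[\nu].
\end{equation}

\textsl{Precise forecasts.} Let $\ell_t\in[0,1]$ be the distance between the $b$-coordinates of $y_t$ and $p_t$. The variable $b_w$ is independent of the forecast made at leaf $w$, so $\E[\sum_{t\leq\nu}\ell_t]\geq\E[\nu]/4$.

Let $p$ be precise, with leaf $w$, and let $o_p$ be the number of $p$-stages other than $w$. By (\ref{test}), $o_p\leq(\theta_kn_p+e_p)/\gamma$. If $w$ is itself a $p$-stage, then $\ell_w\leq e_p+o_p$. Hence $\sum_{t\in N_\nu(p)}\ell_t\leq e_p+2o_p$. Together with (\ref{biased}) and (\ref{vague}), this yields
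\[\frac{\E[\nu]}4\leq\Big(1+\frac2\gamma+\frac{18m}{\theta_0}+\frac{27m}\gamma\Big)\mathcal E+0.029\,\E[\nu].\]
The factor in parentheses is at most $48m/\theta_0$. Thus $\mathcal E\geq\theta_0\E[\nu]/(240m)$. $\hfill\Box$

\subsection{Proof of Theorem \ref{thcal}}

Take $M=\lfloor n^{1/k^2}\rfloor$. Then $\nu\leq n$ and $\E[\nu]\geq2^{-k-k^2}n$. Since $\gamma/m^2$ is a constant multiple of $M^{-4k}$, Proposition \ref{proptree} gives $\mathcal E\geq c\,n^{1-4/k}$, where $c>0$ depends only on $k$.

\medskip

\textsl{Fixed horizon.} Let $\mathcal J\supset\mathcal J_0$ and $\alpha\in(0,1]$. Assume that Nature plays distributions $\widehat y_t$ whose restriction to $\mathcal J_0$ is $\alpha y_t$ for $t\leq\nu$, and $0$ for $\nu<t\leq n$. The weights outside $\mathcal J_0$ are fixed during each of these two periods.

For $p\in\Delta(\mathcal J)$, let $\widetilde p$ be its conditional distribution on $\mathcal J_0$, chosen arbitrarily if $p(\mathcal J_0)=0$. Let $D_p$ be the restriction to $\mathcal J_0$ of $\sum_{t\in N_n(p)}(\widehat y_t-p)$. Then
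\[\alpha\sum_{t\in N_\nu(p)}(y_t-\widetilde p)=D_p-\Big(\sum_{j\in\mathcal J_0}D_p^j\Big)\widetilde p ,\]
and the right-hand side has $\ell_1$-norm at most $2\|D_p\|_1$. Merging the forecasts that have the same $\widetilde p$ can only decrease the error. Proposition \ref{proptree}, applied to the forecasts $\widetilde p_t$, thus gives
\begin{equation}\label{padded}
\E[\mathcal C_n]\geq\frac{\alpha c}2\,n^{-4/k}.
\end{equation}
For i), take $\alpha=1$ and play an additional outcome $*$ after stage $\nu$.

\medskip

\textsl{Pure outcomes.} For ii), add fifteen more outcomes, each with weight $1/16$ at every stage. The remaining weight $\alpha=1/16$ is put on $y_t$ if $t\leq\nu$, and on $*$ afterwards. Nature draws $j_t$ with the resulting law $\widehat y_t$.

Let $\mathcal C_n$ be the error computed with the outcomes $j_t$, and $\mathcal C_n'$ the one computed with the laws $\widehat y_t$. A predictor of the mixed game can perform the draws himself, so (\ref{padded}) applies to $\mathcal C'_n$.

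Let $U$ be the number of distinct forecasts. We claim that $\E[U]\leq4n\,\E[\mathcal C_n]$. Label the fifteen new outcomes by the non-zero vectors of $\{0,1\}^4$, and all the others by $0$. The labels of the $j_t$ are then independent and uniform.

Consider the $i$-th distinct forecast, conditionally on the history up to its first announcement. The labels drawn at its successive uses can be completed into an infinite i.i.d.\ uniform sequence. For its total error after $h$ uses to be smaller than $1/2$, the sum of these $h$ labels must take one prescribed value. This has probability at most $\pi_h^4$, where $\pi_h=2^{-h}\binom h{\lfloor h/2\rfloor}$. Since $\pi_{2h-1}=\pi_{2h}\leq(3h+1)^{-1/2}$, we have $\sum_{h\geq1}\pi_h^4\leq1/2$. So the final error of this forecast is at least $1/2$ with probability at least $1/2$, which proves the claim.

Let $n_i$ be the number of uses of the $i$-th distinct forecast, and let $X_i$ be the sum of $\delta_{j_t}-\widehat y_t$ over these stages. This is a sum of martingale differences, so $\E\|X_i\|^2\leq\E[n_i]$. By the Cauchy--Schwarz inequality,
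\[\sum_i\E\|X_i\|_1\leq\sqrt J\sum_i\sqrt{\mathbb P(n_i>0)\,\E[n_i]}\leq\sqrt{Jn\,\E[U]} .\]
The vectors $X_i$ are supported by $2k+18$ outcomes, so $J$ can be replaced here by $2k+18$. Therefore
\[\frac c{32}\,n^{-4/k}\leq\E[\mathcal C_n']\leq\E[\mathcal C_n]+2\sqrt{(2k+18)\,\E[\mathcal C_n]} .\]
As $\mathcal C_n\leq2$, this proves ii). $\hfill\Box$

\section{Partial monitoring}

\subsection{Definitions}

We use the \textsl{compact case} of Perchet \cite{Perchet}. The decision maker has a set $\mathcal I$ of $I\geq2$ actions, and there is a set $\mathcal S$ of $S$ signals. The game is described by a compact convex set $\mathcal K\subset[-1,1]^I\times\Delta(\mathcal S)^I$.

At stage $t$, Nature, who knows the whole past, chooses $(O_t,f_t)\in\mathcal K$. The vector $f_t$ is called the \textsl{flag}. Simultaneously, the decision maker chooses at random a law $x_t\in\Delta(\mathcal I)$ and draws $i_t$ from it. He earns $\rho_t=O_t^{i_t}$, which he does not observe, and receives a signal $s_t$ of law $f_t^{i_t}$.

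The game is \textsl{polytopal} if $\mathcal K$ is a polytope. In a \textsl{finite} game, Nature must choose among $J$ given points, and $\mathcal K$ denotes their convex hull. Finite games are counted among the polytopal ones.

Let $\mathcal F$ be the set of feasible flags and $d$ its dimension. For $f\in\mathcal F$, define
\[W(x,f)=\min_{O:\,(O,f)\in\mathcal K}\langle x,O\rangle,\qquad V(f)=\max_{x\in\Delta(\mathcal I)}W(x,f),\]
and the \textsl{gap} $G(x,f)=V(f)-W(x,f)\in[0,2]$. The functions $W(x,\cdot)$ and $V$ are convex. In polytopal games they are piecewise affine. The game is \textsl{Lipschitz} if $W(x,\cdot)$ is Lipschitz, uniformly in $x$.

Let $N_n(x)$ be the set of stages $t\leq n$ such that $x_t=x$. We denote by $\bar f_n(x)$ and $\bar O_n(x)$ the averages over this set, and by $\bar f_n$ and $\bar\rho_n$ the averages over all stages.

\begin{definition}
The external regret is $V(\bar f_n)-\bar\rho_n$. The internal regret and its worst-case version are
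\begin{align*}
\mathcal R_n&=\sum_x\frac{|N_n(x)|}n\Big[V\big(\bar f_n(x)\big)-\big\langle x,\bar O_n(x)\big\rangle\Big]^+,\\
\mathcal R^W_n&=\sum_x\frac{|N_n(x)|}n\,G\big(x,\bar f_n(x)\big).
\end{align*}
The minimax values of their expectations, for the horizon $n$, are denoted by $\Ext_n$, $\Int_n$ and $\Int_n^W$.
\end{definition}

In \cite{Perchet}, the laws belong to a fixed finite family and the largest term of the sum is bounded, which is then equivalent. When the family is not fixed, the sum is needed: the largest term is made small by never using a law twice. We also evaluate each law by its expected payoff, which removes the noise due to the draws of the actions.

Finally, let
\[\varepsilon_n=\inf_\sigma\,\sup_{f\in\mathcal F}\ \E_{\sigma,f}\Big[\frac1n\sum_{t\leq n}G(x_t,f)\Big],\]
where $\sigma$ is the strategy of the decision maker and the flag is constantly equal to $f$. Then
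\begin{equation}\label{chain}
\varepsilon_n\leq\Ext_n\leq\Int_n\leq\Int_n^W .
\end{equation}
The last inequality follows from the definition of $W$, and the second from the convexity of $V$.

For the first one, let $x_t'$ be the conditional expectation of $x_t$ given the past. Nature can choose $(O_t,f)$ such that $\langle x'_t,O_t\rangle=W(x_t',f)$. In a finite game she uses a lottery with this mean, and $\E[V(\bar f_n)]\geq V(f)$ by convexity. The expected external regret is then at least $\E[\frac1n\sum_tG(x_t',f)]$. The laws $x'_t$ are those of a strategy, which draws $i_t$ from $x_t'$ and simulates $x_t$ afterwards.

\subsection{A na\"ive algorithm}

Both of our algorithms calibrate the unobserved flags with respect to a convex cover of $\mathcal F$. The precision in each direction depends on the actions played. For $\xi\in\mathbb R_+^I$, it is measured by
\[H_\xi(f,z)=\sum_{i\in\mathcal I}\xi_i\sum_{s\in\mathcal S}\Big(\sqrt{f^{i,s}}-\sqrt{z^{i,s}}\Big)^2 ,\]
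which is linear in $\xi$ and jointly convex in $(f,z)$.

Let $\mathcal Z$ be a finite cover of $\mathcal F$ by compact convex subsets, called \textsl{cells}. Each cell has a list of \textsl{phases}. A phase $\pi$ has a length and a law $\xi_\pi\in\Delta(\mathcal I)$, and the lengths in each list add up to at least $n$.

At each stage, the decision maker chooses a cell. The stage is assigned to the first unfinished phase $\pi$ of this cell, and the action has law $\xi_\pi$. At the end of the game, let $n_\pi$ be the number of stages of $\pi$ and $\bar f_\pi$ their average flag.

\begin{proposition}\label{propcal}
Assume that $n\geq2$ and that there are at most $n$ phases in total. Cells can be chosen so that, against every strategy of Nature, the following holds with probability at least $1-1/n$. For every cell $Z$ and each of its phases $\pi$ with $n_\pi>0$, there exists $z_\pi\in Z$ such that
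\[n_\pi H_{\xi_\pi}(\bar f_\pi,z_\pi)\leq\Lambda:=C_0\ln n ,\]
where $C_0$ depends only on $I$ and $S$.
\end{proposition}

The proof is in Appendix \ref{appcal}. With a regular grid, it gives the following version of the discretization argument of \cite{LS,PerchetALT}.

\begin{corollary}\label{cornaive}
In every Lipschitz game, $\Int_n^W=O\big((\ln n/n)^{1/(d+3)}\big)$.
\end{corollary}
\textbf{Proof.} Let $\delta=(\ln n/n)^{1/(d+3)}$. Cover $\mathcal F$ by $O(\delta^{-d})$ cells of diameter at most $\delta$, each with a single phase. The law of $Z$ is $x_Z=(1-\delta)x+\delta u_Z$, where $x$ is a best response to some point of $Z$. The laws $u_Z$ have coordinates at least $1/(2I)$ and are chosen so that the $x_Z$ are distinct.

We have $\|f-z\|^2\leq(8I/\delta)H_{x_Z}(f,z)$. On the event of Proposition \ref{propcal}, a cell used $n_Z$ times therefore has gap $O(\delta+\sqrt{\Lambda/(\delta n_Z)})$. By the Cauchy--Schwarz inequality, $\mathcal R_n^W=O(\delta+\sqrt{\Lambda\delta^{-d-1}/n})=O(\delta)$. $\hfill\Box$

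\subsection{Lower bound in the compact case}

The exponent of the na\"ive algorithm is optimal up to a universal factor.

\begin{theorem}\label{thcompact}
For every $d\geq4$, there is a Lipschitz game with flags of dimension $d$, and signals independent of the action, such that
\[\Ext_n=O\big(n^{-1/2}\big)\qquad\text{and}\qquad\Int_n=\Omega\big(n^{-24/(d-3)}\big).\]
\end{theorem}
\textbf{Proof.} Let $S=d+1$ and $\mathcal I=\mathcal S\times\mathcal S$. Nature chooses the law $f\in\Delta(\mathcal S)$ of the signal, and two hidden parameters $j\in\mathcal S$ and $\lambda\in[0,1]$. The payoff of action $(a,b)$ is given by
\begin{equation}\label{game}
3S\,O^{(a,b)}=2f^a-1+S\big(\mathbf 1_{b=j}-2\lambda\mathbf 1_{a=j}+\lambda^2\big).
\end{equation}
The set $\mathcal K$ is the convex hull of these pairs $(O,f)$.

Let $x\in\Delta(\mathcal I)$ have marginals $p$ and $q$. Set $v_j=q_j-p_j^2$, so that $\sum_jv_j=1-\|p\|^2$. Then
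\[3S\langle x,O\rangle=2\langle p,f\rangle-1+Sv_j+S(p_j-\lambda)^2,\]
and consequently
\[3S\,W(x,f)=2\langle p,f\rangle-1+S\min_jv_j\leq2\langle p,f\rangle-\|p\|^2 .\]
Equality holds when $q_j=p_j^2+(1-\|p\|^2)/S$ for every $j$. The game is thus Lipschitz, and $3S\,V(f)=\|f\|^2$.

\medskip

\textsl{External regret.} Let $p_t$ be the empirical distribution of past signals, and choose $q$ as above. This is the follow-the-leader rule for the square loss. Its cumulative regret against the sequence of signals is $O(\ln n)$, see \cite[Section 3.2]{CBL}. The expected distance between $\bar f_n$ and the empirical distribution of signals is at most $n^{-1/2}$. So $\Ext_n=O(n^{-1/2})$.

\medskip

\textsl{Internal regret.} Nature plays as flags the sequence of Theorem \ref{thcal} i), with $k=\lfloor(d-2)/2\rfloor$. Independently, she draws $(j,\lambda)$ uniformly, once for the whole game. The laws $x_t$ and the flags are jointly independent of $(j,\lambda)$.

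Fix a law $x$ that has been used, and let $e_x=\|\bar f_n(x)-p\|$. If $j$ minimizes $v_j$, then
\[3S\Big(V\big(\bar f_n(x)\big)-\big\langle x,\bar O_n(x)\big\rangle\Big)\geq e_x^2-S(p_j-\lambda)^2 .\]
This is at least $e_x^2/2$ when $|\lambda-p_j|\leq e_x/\sqrt{2S}$, which has probability at least $e_x/\sqrt{2S}$. By Jensen's inequality, for some $c,c'>0$ depending on $S$,
\[\E[\mathcal R_n]\geq c\,\E\Big[\sum_x\frac{|N_n(x)|}ne_x^3\Big]\geq c'\,\E[\mathcal C_n]^3 ,\]
where $\mathcal C_n$ is the calibration error of the first marginals of the $x_t$ with respect to the flags. A predictor of the mixed game can simulate the signals, so $\E[\mathcal C_n]\geq c_kn^{-4/k}$. Finally, $12/k\leq24/(d-3)$. $\hfill\Box$

\subsection{Optimal algorithm in polytopal games}

\begin{theorem}\label{thpoly}
For every polytopal game there is a constant $C$ such that, for every $n\geq3$,
\[\varepsilon_n\leq\Ext_n\leq\Int_n\leq\Int_n^W\leq C(\ln n)^C\big(\varepsilon_n+n^{-1/2}\big).\]
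One strategy guarantees this bound on $\mathcal R_n^W$ with probability at least $1-2/n$, against every strategy of Nature.
\end{theorem}

Lattimore \cite{Lattimore} showed that a stationary Nature determines the exponent of expected external regret against oblivious sequences. Theorem \ref{thpoly} extends this to internal regret, to an adaptive Nature and to each horizon. In his example, it improves the bound on internal regret from $n^{-1/3}$ to $n^{-3/7+o(1)}$.

We need two lemmas, proved in Appendices \ref{appfamily} and \ref{appcover}. The first is a form of the piecewise linearity found in \cite{Perchet} and in Mannor, Perchet \& Stoltz \cite{MPS}.

\begin{lemma}\label{lemfamily}
There are laws $x(1),\ldots,x(L)$ such that every $x\in\Delta(\mathcal I)$ is a convex combination $\sum_l\mu_lx(l)$ satisfying $G(x,f)=\sum_l\mu_lG(x(l),f)$ for all $f\in\mathcal F$.
\end{lemma}

A \textsl{count vector} is an element $c$ of $\{1,2,4,\ldots\}^L$. We write $|c|=\sum_lc_l$ and $\xi(c)=\sum_lc_lx(l)$. Let $B=n\varepsilon_n+1$. The second lemma says that, whatever has been played so far, some count can be doubled at a cost $O(B)$.

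\begin{lemma}\label{lemcover}
There are $\kappa,C_1>0$, depending only on the game, such that for $n$ large enough $\mathcal F$ has a cover $\mathcal Z$ by at most $(\ln n)^{C_1}$ cells with the following property. For every $Z\in\mathcal Z$ and every count vector with $|c|\leq n$, there is an index $l=l(Z,c)$ such that, for all $f\in\mathcal F$,
\[\min_{z\in Z}H_{\xi(c)}(f,z)\leq\kappa\quad\Longrightarrow\quad c_l\,G(x(l),f)\leq2LB .\]
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thpoly}.} By (\ref{chain}), only the upper bound remains to be proved, and we may assume that $n$ is large. Let $A=\lceil6\Lambda/\kappa\rceil$.

\medskip

\textsl{The phases of a cell.} Fix $Z\in\mathcal Z$ and let $c^0=(1,\ldots,1)$. As long as $|c^r|\leq n$, let $l_r=l(Z,c^r)$ and $w_r=c^r_{l_r}$, and obtain $c^{r+1}$ by doubling coordinate $l_r$. There are $O(\ln n)$ such steps.

The cell has its own \textsl{types}. Each type has a law, and a weight in each phase. There are $L$ initial types, with laws $x(1),\ldots,x(L)$ and weight $1$ in all phases. Step $r$ introduces a new type with law $x(l_r)$. This step consists of $1+\log_2w_r$ phases, in which the new type has weights $1,2,4,\ldots,w_r$. The type has weight $0$ before step $r$ and weight $w_r$ after it.

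A phase $\pi$ of total weight $T_\pi$ has length $AT_\pi$. At each of its stages, a type is drawn with probability proportional to its weight, and its law is played. The last phase is longer than $n$. Each cell has at most $P=O(\ln^2n)$ phases.

We replace the law $x(l)$ of each type by a law $\widetilde x\geq x(l)/2$ with $\|\widetilde x-x(l)\|_1\leq1/n$, so that all the types of all the cells have distinct laws. This changes gaps by at most $1/n$. During step $r$, the older types attached to $x(l)$ have total weight $c_l^r$. So every phase $\pi$ of step $r$, or of a later step, satisfies
\begin{equation}\label{dominate}
T_\pi\,\xi_\pi\geq\xi(c^r)/2 .
\end{equation}
Cells are chosen as in Proposition \ref{propcal}, and we assume that its conclusion holds.

\medskip

\textsl{The weighted flag of a type.} Consider the type introduced at step $r$ of $Z$. Let $\pi$ range over the phases that have begun and in which its weight $\omega_\pi$ is positive. Let $\tau_\pi=n_\pi/(AT_\pi)$ be the completed fraction of $\pi$, and define
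\[\widetilde n=A\sum_\pi\tau_\pi\omega_\pi,\qquad(\widetilde f,\widetilde z)=\frac A{\widetilde n}\sum_\pi\tau_\pi\omega_\pi\,(\bar f_\pi,z_\pi).\]
If the first phase of the type is unfinished, then $\widetilde n\leq A$.

Otherwise, only its last phase can be unfinished, and the weight in that phase is at most twice the previous one. Hence $\sum_\pi\omega_\pi\leq3\sum_\pi\tau_\pi\omega_\pi$. By Proposition \ref{propcal} and (\ref{dominate}), $\tau_\pi H_{\xi(c^r)}(\bar f_\pi,z_\pi)\leq2\Lambda/A$. By convexity, $\widetilde z\in Z$ and
\[H_{\xi(c^r)}(\widetilde f,\widetilde z)\leq\frac{2\Lambda}A\cdot\frac{\sum_\pi\omega_\pi}{\sum_\pi\tau_\pi\omega_\pi}\leq\kappa .\]
Since $\widetilde n\leq APw_r$, Lemma \ref{lemcover} gives
\begin{equation}\label{typebound}
\widetilde n\,G(x(l_r),\widetilde f)\leq2LAPB .
\end{equation}
As $G\leq2$ and $B\geq1$, the same bound holds whenever $\widetilde n\leq AP$. This covers the first case and the initial types.

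\medskip

\textsl{The actual flag of a type.} Let $N$ be the set of stages at which a given type is drawn, and $\bar f$ the average flag on $N$. The vector $\sum_{t\in N}(1,f_t)-\widetilde n\,(1,\widetilde f)$ is a sum of $n$ bounded martingale differences. By the Hoeffding--Azuma inequality, with probability at least $1-1/n$, its norm is $O(\sqrt{n\ln n})$ for all types.

Since $G(x(l),\cdot)$ is bounded and Lipschitz, replacing $(\widetilde n,\widetilde f)$ by $(|N|,\bar f)$ in (\ref{typebound}) costs $O(\sqrt{n\ln n})$. There are $O((\ln n)^{C_1+1})$ types, so
\[n\mathcal R_n^W\leq1+O\Big((\ln n)^{C_1+1}\big(APB+\sqrt{n\ln n}\big)\Big)\]
with probability at least $1-2/n$. The bound in expectation follows from $\mathcal R_n^W\leq2$. $\hfill\Box$

\section{Concluding remarks}

\subsection{The constants in finite games}

The constants in \cite{Perchet} grow with the number of cells of a Laguerre diagram, which can be exponential in the size of the game. Perchet asked whether this dependence can be removed. For the regret summed over all laws, no polynomial bound is possible, even at a slower rate.

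\begin{corollary}
There are no constants $C,a,b>0$ such that $\Int_n\leq C(IJS)^an^{-b}$ for all $n$ and all finite games. This remains true for games in which signals are deterministic and independent of the action, and $W(x,\cdot)$ is $1$-Lipschitz.
\end{corollary}
\textbf{Proof.} In the game (\ref{game}), take $S=2k+18$. Restrict $f$ to Dirac masses and $\lambda$ to $\{0,1/Q,\ldots,1\}$. This finite game has the stated properties and $J=S^2(Q+1)$ outcomes. The restriction can only increase $V$.

If $h\in[1/Q,1]$, a fraction at least $h/4$ of the grid lies within $h$ of any point of $[0,1]$. The proof of Theorem \ref{thcompact}, now with Theorem \ref{thcal} ii), thus gives $\Int_n\geq c\,n^{-24/k}-c'Q^{-3}$, with $c,c'>0$ depending on $k$.

For a suitable $Q=O(n^{8/k})$, we get $\Int_n\geq(c/2)\,n^{-24/k}$. The assumed upper bound is $O(n^{8a/k-b})$, a contradiction when $k>(8a+24)/b$. $\hfill\Box$

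\subsection{Open questions}

We have determined the order of the optimal exponent of calibration, but not its constant: it lies between $1/(J+1)$ and $16/(J-19)$. In particular, Theorem \ref{thcal} gives nothing new for small $J$.

In Theorem \ref{thpoly}, the power of the logarithm depends on the game, and we do not know whether it can be removed. That theorem does not compare the two regrets below the rate $n^{-1/2}$, and we make no claim of computational efficiency.

\appendix

\section{Proofs of technical results}

\subsection{Proof of Proposition \ref{propcal}}\label{appcal}

The argument is of the defensive forecasting type, see Vovk, Takemura \& Shafer \cite{VTS}. We write $\xi f=(\xi_if^{i,s})_{i,s}$ for the joint law of the action and the signal. We write $H(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$ for the squared Hellinger distance, so that $H_\xi(f,z)=H(\xi f,\xi z)$.

For a phase $\pi$ of a cell $Z$ and for $\zeta\in[-1/4,1/4]^{\mathcal I\times\mathcal S}$, let
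\[h_\pi(\zeta)=\max_{z\in Z}\langle\zeta,\xi_\pi z\rangle,\qquad Y_{\pi,\zeta}=\prod_t\big(1+\zeta(i_t,s_t)-h_\pi(\zeta)\big),\]
where the product is over the stages of $\pi$ played so far. Every factor is at least $1/2$. Let $Y$ be the sum of the $Y_{\pi,\zeta}$ over all phases and all $\zeta$ in a $1/n$-net for $\|\cdot\|_\infty$, of size at most $n^{IS}$.

Assume that the next cell has law $\chi\in\Delta(\mathcal Z)$ and that the next flag is $f$. The expected increment of $Y$ is affine in $\chi$ and in $f$. For each $f$, it is non-positive when $\chi$ selects a cell containing $f$. By the minimax theorem, some $\chi$ makes it non-positive for all $f$, and the decision maker uses this $\chi$.

Then $Y$ is a supermartingale. With probability at least $1-1/(2n)$, its final value is at most $2n^{IS+2}$. Moving $\zeta$ by $1/n$ changes $\ln Y_{\pi,\zeta}$ by at most $4$. On this event, therefore,
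\begin{equation}\label{wealth}
\ln Y_{\pi,\zeta}\leq4+\ln\big(2n^{IS+2}\big)\qquad\text{for all $\pi$ and all $\zeta$.}
\end{equation}

Fix $\pi$, and let $\widehat\mu$ be the empirical distribution of $(i_t,s_t)$ during this phase. Let $\mu=\xi_\pi z_\pi$, with $z_\pi\in Z$, maximize $\sum\widehat\mu\ln(\widehat\mu+\mu)$. Define coordinatewise
\[\zeta=\frac{\widehat\mu-\mu}{4(\widehat\mu+\mu)},\]
with $\zeta=-1/4$ wherever $\widehat\mu=0$. The gradient of the maximized function is $2\zeta+1/2$, so $h_\pi(\zeta)=\langle\zeta,\mu\rangle$.

Let $D=\sum(\widehat\mu-\mu)^2/(\widehat\mu+\mu)\geq H(\widehat\mu,\mu)$. Under $\widehat\mu$, the variable $\zeta-h_\pi(\zeta)$ has mean $D/4$. Its second moment is at most $2\langle\zeta^2,\widehat\mu+\mu\rangle=D/8$. Since $\ln(1+u)\geq u-u^2$ for $u\geq-1/2$, we get $\ln Y_{\pi,\zeta}\geq n_\pi D/8$. By (\ref{wealth}), $n_\pi H(\widehat\mu,\xi_\pi z_\pi)=O(\ln n)$.

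It remains to compare $\widehat\mu$ with $\xi_\pi\bar f_\pi$. For each $(i,s)$, the count $X=n_\pi\widehat\mu(i,s)$ is a sum of $n$ adapted Bernoulli variables. Their conditional means add up to $X'=n_\pi(\xi_\pi\bar f_\pi)(i,s)$. Apply Freedman's inequality \cite{Freedman} to each integer upper bound on $X'$. With probability at least $1-1/(2n)$, for all $\pi$, $i$ and $s$,
\[|X-X'|=O\big(\sqrt{X'\ln n}+\ln n\big).\]
Then $(\sqrt X-\sqrt{X'})^2\leq\min\{|X-X'|,(X-X')^2/X'\}=O(\ln n)$. So $n_\pi H(\widehat\mu,\xi_\pi\bar f_\pi)=O(\ln n)$, and the triangle inequality for $\sqrt H$ concludes the proof. $\hfill\Box$

\subsection{Proof of Lemma \ref{lemfamily}}\label{appfamily}

The polytopes $\mathcal K_f=\{O;\ (O,f)\in\mathcal K\}$ are defined by inequalities whose normal vectors do not depend on $f$. The directions of their edges therefore belong to a fixed finite set. Cut $\Delta(\mathcal I)$ by the hyperplanes orthogonal to these directions, and let $x(1),\ldots,x(L)$ be the vertices of the resulting polytopes.

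A vertex of $\mathcal K_f$ minimizes $\langle x,\cdot\rangle$ if and only if $x$ has a non-negative inner product with every edge leaving it. A vertex that is optimal at a relative interior point of one of the polytopes is thus optimal on all of it. Hence $G(\cdot,f)$ is affine on each polytope, for every $f$. It suffices to decompose $x$ over the vertices of a polytope containing it. $\hfill\Box$

\subsection{Proof of Lemma \ref{lemcover}}\label{appcover}

By the definition of $B$ and by Lemma \ref{lemfamily}, there is a strategy that only uses the laws $x(l)$ and satisfies $\E_f[\sum_tG(x_t,f)]\leq B$ for every constant flag $f$. Let $\kappa_0=1/(4L^2)$.

\medskip

\textsl{A single reference flag.} Fix $z\in\mathcal F$ and a count vector with $|c|\leq n$. Let $E_l$ be the event that $l$ is the first index to be used $c_l$ times. One of these events occurs by stage $n$, so $\mathbb P_z(E_l)\geq1/L$ for some $l$.

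Draw in advance, for each $l'$, the successive pairs (action, signal) produced by $x(l')$. The event $E_l$ depends only on the seed of the strategy and on the first $c_{l'}$ pairs of each list. The squared Hellinger distance is subadditive over products, and it bounds the squared total variation. Hence
\[|\mathbb P_f(E_l)-\mathbb P_z(E_l)|^2\leq H_{\xi(c)}(f,z).\]
If $H_{\xi(c)}(f,z)\leq\kappa_0$, then $\mathbb P_f(E_l)\geq1/(2L)$. As gaps are non-negative,
\begin{equation}\label{safe}
H_{\xi(c)}(f,z)\leq\kappa_0\quad\Longrightarrow\quad c_l\,G(x(l),f)\leq2LB .
\end{equation}

\textsl{A polyhedral divergence.} For $a,b\in[0,1]$, let
\[\phi(a,b)=\max_\lambda\big\{2\lambda(a-b)-\lambda^2(a+b)\big\},\]
where $\lambda$ ranges over $0$ and the numbers $\pm2^{-j}$ with $0\leq j\leq\lceil\log_2n\rceil$. The unconstrained maximum is $(a-b)^2/(a+b)$, which lies between $(\sqrt a-\sqrt b)^2$ and twice this number. It is attained at $\lambda^*=(a-b)/(a+b)$.

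If $|\lambda^*|\geq1/n$, an admissible $\lambda$ between $\lambda^*/2$ and $\lambda^*$ achieves three quarters of this maximum. Otherwise the maximum is at most $2/n^2$. So $\widetilde H_c(f,z)=\sum_{i,s}\xi(c)_i\,\phi(f^{i,s},z^{i,s})$ satisfies
\begin{equation}\label{sandwich}
\widetilde H_c/2\leq H_{\xi(c)}\leq2\widetilde H_c+2S/n .
\end{equation}
Moreover, $\widetilde H_c$ is a maximum of $O((\ln n)^{IS})$ linear functions.

\medskip

\textsl{The cover.} Say that $(c,l)$ is \textsl{safe at $z$} if $c_lG(x(l),f)\leq2LB$ for every $f\in\mathcal F$ such that $\widetilde H_c(f,z)<\kappa_0/3$. The set of such $z$ is closed. When $n\geq6S/\kappa_0$, (\ref{safe}) and (\ref{sandwich}) show that, for every $z$ and $c$, some $(c,l)$ is safe at $z$.

The function $G(x(l),\cdot)$ is affine on each of a fixed number of polytopes. The set where $(c,l)$ is not safe is therefore a union of a fixed number of projections. Each projected set is defined by $(\ln n)^{O(1)}$ strict or weak linear inequalities in the $2IS$ variables $(f,z)$. Fourier--Motzkin elimination of $f$ leaves $(\ln n)^{O(1)}$ inequalities in $z$.

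There are at most $L(1+\log_2n)^L$ pairs $(c,l)$. Since the dimension is fixed, all the hyperplanes obtained in this way divide $\mathcal F$ into $(\ln n)^{O(1)}$ convex sign classes. A pair that is safe at one point of a class is safe on the whole class, hence on its closure. We take these closures as cells. By (\ref{sandwich}), $\kappa=\kappa_0/7$ is suitable. $\hfill\Box$

\end{document}
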